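# Smooth rigidity in reservoir computing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which analytic reservoir systems are smooth with respect to an exponentially weighted fading memory norm. Each system has a finite critical order. If its functional has that many derivatives on a single open set, then it is analytic at every bounded input. This happens exactly when the functional is an analytic readout of a delay line and of finitely many Volterra polynomials, generated by a triangular state-affine system. No invertibility, non-resonance, reachability or observability condition is imposed. If all the modes at one equilibrium are slow, two derivatives already force a linear reservoir with a nonlinear readout. A system with bounded states is smooth only if its memory is at most its dimension. For tanh echo state networks, analyticity has the same consequence for every weighting sequence.

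## 1 Introduction

**Context.** A reservoir system
$$x_t=F(x_{t-1},z_t),\qquad y_t=h(x_t),\tag{1.1}$$
with $F:\mathbb R^N\times\mathbb R^n\to\mathbb R^N$ and $h:\mathbb R^N\to\mathbb R^d$, that has the echo state property defines a functional $G(z)=y_0$ of the input history $z=(\dots,z_{-1},z_0)$. Fading memory is the continuity of $G$ for a weighted norm $\|z\|_w=\sup_{t\le0}\|z_t\|w_{-t}$.

Grigoryeva and Ortega [Grig 19] proposed differentiating in these norms, and derived Volterra expansions for filters that are analytic in them. Their analyticity theorem for reservoirs, however, uses the supremum norm, because their weighted argument does not extend to higher derivatives. This raises a question: *which reservoirs are actually smooth in a fading memory norm?*

Smoothness of $F$ is not enough, since a perturbation with small weighted norm can be enormous in the remote past. The evident examples are linear reservoirs, delay lines and stable polynomial cascades, each followed by an analytic readout. We prove that for exponential weights there are no others.

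**Existing results.** Three lines of work are relevant.

- *Approximation.* On uniformly bounded inputs, fading memory filters can be approximated by linear systems with nonlinear readouts [Boyd 85] and by state-affine systems (SAS) [Grig 18].
- *Exact realization.* Sontag [Sont 79] realized finitely realizable polynomial response maps of bounded degree by finite-dimensional SAS. Crouch [Crou 81] treated finite Volterra series in continuous time. Both assume polynomial dependence on the input. Daróczy, Ortega, Petreczky and Rossmannek [Daro 26] realize every input forgetting functional by a stable SAS, in general of infinite dimension.
- *Regularity of invariant graphs.* Spectral gap conditions give finitely many derivatives of synchronization maps [Hunt 97, Star 99]. The result closest in spirit to ours is that of Hadjiloucas, Nicol and Walkden [Hadj 02]: for certain skew products over hyperbolic systems, excess Hölder regularity on an open set propagates and improves.

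**Main contributions.** Theorem 3.1 derives finite-dimensional polynomial structure from differentiability alone, and shows that this structure characterizes smoothness. Its spectral threshold is optimal (Example 3.8). Theorems 4.1 and 4.2 settle the question for saturating reservoirs.

The proof adapts several classical tools. These are generic ranks of observation spaces [Sont 79, Griz 93], the Koenigs and Poincaré–Dulac description of Koopman eigenfunctions at a sink (see [Kval 21]), and Hartogs' method of continuation by a Cauchy integral. The new mechanism is that weighted differentiability forces the eigenfunctions at a generic periodic input to be *polynomials in the whole input history*.

**Organization of the paper.**

- Section 2 introduces the spaces and an invariant, the stable rank.
- Section 3 contains the rigidity theorem, two corollaries and examples.
- Section 4 treats reservoirs with bounded states.

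The longer proofs are collected in the appendices. Results of [Grig 19] are numbered as in its arXiv version.

## 2 Input spaces and the stable rank of a reservoir system

### 2.1 Weighted differentiability on bounded inputs

Let $E=\ell_-^\infty(\mathbb R^n)$, and let $K_M$ be its closed ball of radius $M$. A weighting sequence $w$ decreases strictly from $w_0=1$ to $0$. Put
$$L_w=\sup_t w_t/w_{t+1},\qquad \lambda_w=\liminf_t w_t^{1/t}.$$
For $w_t=\lambda^t$ one has $L_w=1/\lambda$ and $\lambda_w=\lambda$.

The words *open*, *near* and *analytic* refer to the supremum norm. With the prefix $w$-, they refer to the normed space $(E,\|\cdot\|_w)$. Derivatives are Fréchet derivatives. A ***$w$-polynomial*** is a $w$-continuous polynomial on $E$. It is a Volterra series of finite order and possibly infinite memory.

For a word $v\in(\mathbb R^n)^k$ of length $|v|=k$, let $zv$ be the input $z$ followed by $v$. Let $[z]_k=(z_{-k+1},\dots,z_0)$, and let $T_k$ delete these entries, so that $z=(T_kz)[z]_k$. The map $T_k$ is $w$-continuous when $L_w<\infty$. Let $S$ append one zero entry, and set $R_vQ(z)=Q(zv)$. Then
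$$D(R_vQ)(z)=DQ(zv)S^{|v|},\qquad \|S^k\xi\|_w\le\min\{\|\xi\|_w,\ w_k\|\xi\|_\infty\}.\tag{2.1}$$

Write $F_v(x)$ for the state reached from $x$ under the word $v$. **Throughout, $F$ and $h$ are real analytic, and for each $M$ there are $\kappa>0$ and $c<1$ such that**
$$\|DF_v(x)\|\le\kappa c^{|v|}\quad\text{whenever }\|x\|\le M,\ \|v\|_\infty\le M.\tag{2.2}$$
This holds when $F$ is a contraction in the state. It also holds for a ***triangular SAS***. By this we mean $F(x,a)=\mathbf p(a)x+\mathbf q(a)$, where $\mathbf p$ and $\mathbf q$ are polynomial and $\mathbf p$ is block triangular, with constant diagonal blocks of spectral radius less than one.

**Lemma 2.1.** *Each $z\in E$ determines a unique bounded solution of (1.1). The functional $H(z)=x_0$ is analytic on $E$ and satisfies $H(zv)=F_v(H(z))$. For each $\xi\in E$, the maps $H$ and $z\mapsto DH(z)\xi$ are continuous on every $K_M$ for the product topology.*

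Our object of study is $G=h\circ H$.

**Remark 2.2.** If the filter of the system is $s$ times differentiable near a bounded input, as a map from $\ell^w_-$ into any weighted space, then $G$ is $s$ times $w$-differentiable there. Our necessary conditions therefore apply to filters with any target weight.

Using the same weight in the target is too demanding even at first order. Take $F(x,a)=\sin a$, and let $\xi^k$ be the unit impulse at time $-k$. The only candidate for the derivative of the filter $U^F$ at $0$ is the identity. Yet
$$\|U^F(\xi^k)-\xi^k\|_w=(1-\sin1)\|\xi^k\|_w,\qquad\|\xi^k\|_w\to0.$$
This is the familiar degeneracy of superposition operators [Appe 90]. It shows that the differentiability assertions in [Grig 19, Theorems 5.1 and 5.6(i)] do not hold as stated. They are not used here.

### 2.2 Functional dependence and periodic inputs

We repeatedly use the identity theorem for analytic maps on connected open subsets of $E$. Applied to minors, it shows that the derivative of an analytic map $E\to\mathbb R^l$ has maximal rank on an open dense set.

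Suppose that $g:E\to\mathbb R^m$ is analytic and is a submersion at some point. Call such points *regular*. For an analytic map $Q:E\to\mathbb R^l$, write $Q\prec g$ if $\operatorname{rank}D(g,Q)\le m$ everywhere. It suffices to check this on one nonempty open set. Near a regular point $z^*$, the implicit function theorem then gives
$$Q=\hat Q\circ g,\qquad \hat Q=Q\circ\sigma.\tag{2.3}$$
Here $\sigma$ is an analytic local section of $g$, independent of $Q$, with values in an $m$-dimensional affine subspace through $z^*$.

Let $\Omega_k(z)$ be the span of the rows of $D(R_vG)(z)$ over all words with $|v|\ge k$. Put $m_k=\max_z\dim\Omega_k(z)$ and $m=m_0$. Since $R_vG=h\circ F_v\circ H$, we have $m\le N$.

From now on, $g:E\to\mathbb R^m$ consists of $m$ components of the functionals $R_vG$ whose differentials are independent at some point. Thus $g=\tilde h\circ H$ with $\tilde h$ analytic.

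The numbers $\max_z\operatorname{rank}Dg(z)S^k$ are nonincreasing in $k$. They equal some $r\le N$ for all $k\ge k_1$, where $k_1\ge1$. We call $r$ the ***stable rank***. It counts the degrees of freedom through which the remote past acts. If $m=0$, then $G$ is constant and $r=0$.

**Lemma 2.3.**

**(i)** *For every word $v$ we have $R_vG\prec g$, and $Q\prec g$ implies $R_vQ\prec g$.*

**(ii)** *If $Q\prec g$ and $k\ge k_1$, then $\operatorname{rank}DQ(z)S^k\le r$ for all $z$.*

**(iii)** *If $r=0$, then $G(z)$ depends only on $[z]_N$.*

The stable rank need not be visible at constant inputs. It is visible at generic periodic ones.

**Lemma 2.4.** *Suppose $r>0$. There are $p\ge1$ and a dense set of words $u$ of length $p$ with the following properties. The input $z^*=\cdots uuu$ is regular, and the $m\times m$ matrix $A$ defined by*
$$Dg(z^*)S^p=A\,Dg(z^*)$$
*satisfies $\operatorname{rank}A^j=r$ for all $j\ge m$. Every eigenvalue of $A$ is an eigenvalue of $DF_u(H(z^*))$, and so has modulus less than one.*

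When $r>0$ we fix such a word $u$, and let $\mu$ be the least modulus of a nonzero eigenvalue of $A$.

## 3 The rigidity of smooth reservoir functionals

### 3.1 Characterization of smooth reservoir systems

**Theorem 3.1 (Smooth rigidity).** *There is $\vartheta\in(0,1)$, depending only on $(F,h)$, with the following property. Let $w$ be a weighting sequence with $L_w<\infty$, and let $s\ge1$ be an integer with $\lambda_w^s<\vartheta$. Then the following are equivalent.*

**(i)** *$G$ is $s$ times $w$-differentiable on some nonempty $w$-open set.*

**(ii)** *$G$ is $w$-analytic on all of $E$.*

**(iii)** *There is a $w$-polynomial $P:E\to\mathbb R^r$ of degree less than $s$, which is the functional of a triangular SAS with affine readout, with the following property. For every $M$ there are $k,l\in\mathbb N$ and an analytic map $\psi$, defined on an open subset of $\mathbb R^r\times\mathbb R^{nk}$, such that*
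$$G(z)=\psi\big(P(T_lz),\,z_{-k+1},\dots,z_0\big)\tag{3.1}$$
*on a $w$-neighborhood of $K_M$.*

*If $F(\bar x,\bar z)=\bar x$ and $D_xF(\bar x,\bar z)$ is invertible, then $\vartheta$ can be taken to be the least modulus of an eigenvalue of $D_xF(\bar x,\bar z)$.*

In particular, when $L_w<\infty$ and $\lambda_w<1$, the functional is either $w$-analytic everywhere or smooth on no nonempty $w$-open set.

The proof has three steps, in all of which $r>0$.

**Proposition 3.2 (Differentiability produces polynomials).** *Suppose that $\lambda_w^{ps}<\mu$ and that Theorem 3.1(i) holds. Then there is a $w$-polynomial $Q:E\to\mathbb R^m$ of degree less than $s$ such that $Q\prec g$ and $\operatorname{rank}DQ(z^*)S^{jp}=r$ for all $j\ge m$.*

**Proposition 3.3 (A polynomial state).** *If such a $Q$ exists, there is a $w$-polynomial $P:E\to\mathbb R^r$ of degree less than $s$ with the following properties.*

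**(i)** *$P$ is the functional of a triangular SAS with affine readout. If $s=2$, this SAS can be taken to be a linear reservoir.*

**(ii)** *For large $k$, the map $X(z)=(P(z),[z]_k)$ is a submersion at $z^*$, it satisfies $G\prec X$, and $X(za)=\Pi(X(z),a)$ for a polynomial map $\Pi$.*

**Proposition 3.4 (Continuation of the readout).** *Let $X$ be as in Proposition 3.3(ii), and let $L_w<\infty$. For every $M$ there are $l$ and an analytic map $\psi$ such that $G(z)=\psi(X(T_lz),[z]_l)$ on a $w$-neighborhood of $K_M$.*

**Proof of Theorem 3.1.** If $r=0$, all three statements hold by Lemma 2.3(iii). Otherwise put $\vartheta=\mu^{1/p}$. The three propositions give (i)$\Rightarrow$(iii). The right side of (3.1) is an analytic function of finitely many $w$-polynomials, so (iii)$\Rightarrow$(ii). The implication (ii)$\Rightarrow$(i) is clear.

For the last assertion, suppose that $\lambda_w^s$ is less than the stated modulus. By density, choose $u$ close to $(\bar z,\dots,\bar z)$. Then $DF_u(H(z^*))$ is close to $D_xF(\bar x,\bar z)^p$. Lemma 2.4 gives $\lambda_w^{ps}<\mu$, which is all that Proposition 3.2 requires. ∎

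### 3.2 Linear and polynomial reservoirs in disguise

**Corollary 3.5 (Two derivatives force a linear reservoir).** *Let $w_t=\lambda^t$. Suppose that, at some equilibrium, all eigenvalues of $D_xF$ have modulus greater than $\lambda^2$. If $G$ is twice $w$-differentiable on a nonempty $w$-open set, then on each $K_M$ it equals the functional of a finite-dimensional linear reservoir with an analytic readout.*

**Proof.** Apply Theorem 3.1 and Proposition 3.3(i) with $s=2$. A delay line followed by a linear reservoir is again a linear reservoir. ∎

For invertible reservoirs, one global change of coordinates replaces the delay line and the readout.

**Corollary 3.6 (Global polynomial normal form).** *Let $h=\mathrm{id}$. Suppose that each $F(\cdot,a)$ is a diffeomorphism of $\mathbb R^N$, and that $DH(z)$ is onto for some $z$. If the equivalent conditions of Theorem 3.1 hold, there is an analytic diffeomorphism $\Phi$ of $\mathbb R^N$ such that*
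$$(y,a)\mapsto\Phi\big(F(\Phi^{-1}(y),a)\big)$$
*is polynomial and $\Phi\circ H$ is a $w$-polynomial of degree less than $s$.*

### 3.3 Examples

Let $N=n=1$, $h=\mathrm{id}$ and $0<b<1$.

**Example 3.7 (Nonlinear polynomials are needed).** The map $F(x,a)=\sqrt{1+bx^2+a^2}$ is globally Lipschitz and contracts the state with constant $c=\sqrt b$. Its functional is
$$G(z)=\Big(\sum_{k\ge0}b^k(1+z_{-k}^2)\Big)^{1/2}.$$
For $w_t=\lambda^t$, it is $w$-analytic when $\sqrt b<\lambda$. This is the condition $cL_w<1$ of [Grig 19, Theorem 4.1]. But $G$ is not a readout of a linear reservoir: any finite set of linear forms vanishes on a line through $0$, whereas $G$ has a strict minimum at $0$.

**Example 3.8 (The threshold is optimal).** For $F(x,a)=bx+\sin a$ we have $G(z)=\sum_k b^k\sin z_{-k}$, and Theorem 3.1 allows $\vartheta=b$. The $s$-th derivative of the $k$-th term has norm at most $b^kw_k^{-s}$. Hence $G$ is of class $C^s$ for $\|\cdot\|_w$ when $\lambda_w^s>b$. By Theorem 4.1 below, it is $s$ times $w$-differentiable on no nonempty $w$-open set when $\lambda_w^s<b$. So no larger $\vartheta$ works.

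The exponential decay of the weight also matters. For $w_t=(1+t)^{-2}$ this functional is smooth. It is not $w$-analytic at $0$, since its Taylor term of odd degree $i$ has norm at least $b^ii^{2i}/i!\ge(bi)^i$.

**Remark 3.9.** We make no claim about differentiability at unbounded inputs. Nor do we claim that $k$, $l$ and $\psi$ in (3.1) can always be chosen independently of $M$.

## 4 Reservoirs with bounded states

The next theorem covers contracting echo state networks with analytic squashing functions, as well as contracting trigonometric SAS.

**Theorem 4.1 (Smoothness forces finite memory).** *Suppose that $H$ is bounded and that $\lambda_w^s<\vartheta$. Then $G$ is $s$ times $w$-differentiable on some nonempty $w$-open set if and only if $G(z)$ depends only on $z_{-N+1},\dots,z_0$.*

**Proof.** Finite memory clearly suffices. For the converse, by Lemma 2.3(iii) we need only exclude $r>0$. In that case take $Q$ from Proposition 3.2.

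By (2.2) and the boundedness of $H$, we have $g(zu^j)\to g(z^*)$ uniformly in $z\in E$. For large $j$, the function $z\mapsto\hat Q(g(zu^j))$ is therefore defined, analytic and bounded on $E$. It agrees with the polynomial $R_u^jQ$ near $z^*$, and hence everywhere. A bounded polynomial is constant, so $DQ(z^*)S^{jp}=0$. This contradicts $r>0$. ∎

Boundedness alone does not exclude analyticity for slower weights. The functional of Example 3.8 is $w$-analytic for $w_t=1/(1+t)$, because its $k$-th term is at most $b^ke^{\epsilon(1+k)}$ on a complex $w$-ball of radius $\epsilon$. For the usual echo state networks, no choice of weight helps.

**Theorem 4.2 (Echo state networks and arbitrary weights).** *Let $F(x,a)=\tanh(\mathbf Ax+\mathbf ca+\boldsymbol\zeta)$ satisfy (2.2), let $h$ be analytic, and let $w$ be any weighting sequence. Then $G$ is $w$-analytic on some nonempty $w$-open set if and only if $G(z)$ depends only on $z_{-N+1},\dots,z_0$.*

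For example, if $h=\mathrm{id}$ and $\boldsymbol\zeta=0$, then $\partial G/\partial z_{-N}(0)=\mathbf A^N\mathbf c$. Unless this matrix vanishes, the network fails the hypothesis of the weighted Volterra theorem [Grig 19, Theorem 6.1] for every weighting sequence. The supremum norm version of that theorem is unaffected.

## 5 Appendices

### 5.1 Proof of Lemma 2.1

Put $x^k=F_{[z]_k}(0)$. Since $x^{k+1}=F_{[z]_k}(F(0,z_{-k}))$, condition (2.2) shows that $x^k$ converges geometrically, uniformly on $K_M$. The limit $H$ is continuous on $K_M$ for the product topology and satisfies $H(zv)=F_v(H(z))$. Thus $x_t=H(T_{-t}z)$ is a bounded solution. It is unique by (2.2).

The map $\mathcal F(x,z)_t=F(x_{t-1},z_t)$ is analytic between spaces of bounded sequences, by Cauchy estimates on compact sets. At a solution, the $k$-th power of $D_x\mathcal F$ has norm $O(c^k)$. The analytic implicit function theorem shows that $H$ is analytic, with
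$$DH(z)\xi=\sum_{k\ge0}DF_{[z]_k}(x_{-k})\,D_zF(x_{-k-1},z_{-k})\,\xi_{-k}.$$
This series converges uniformly on $K_M$, which gives the remaining continuity statement. ∎

### 5.2 Proof of Lemma 2.3

**(i)** The maximality of $m$ gives $R_vG\prec g$. In particular $R_ag\prec g$ for each letter $a$.

Let $Q\prec g$. If $z$ and $za$ are regular, the rows of $D(R_aQ)(z)=DQ(za)S$ are combinations of the rows of $D(R_ag)(z)$, and hence of the rows of $Dg(z)$. Such pairs $(z,a)$ are dense, so the relevant minors vanish for all $(z,a)$. Now iterate over the letters of $v$.

**(ii)** At regular points the rows of $DQ$ are combinations of the rows of $Dg$. The bound extends to all points by density.

**(iii)** We first show that $m_k=m_{k+1}$ implies $m_{k+1}=m_{k+2}$. Under this hypothesis, $\Omega_k=\Omega_{k+1}$ on the open dense set $O$ where $\dim\Omega_{k+1}$ is maximal. Choose $z\in O$ and $a_0$ with $za_0\in O$. For $a$ near $a_0$ and $|v|\ge k$, the rows of $D(R_{av}G)(z)=D(R_vG)(za)S$ lie in
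$$\Omega_k(za)S=\Omega_{k+1}(za)S\subset\Omega_{k+2}(z).$$
By analyticity in $a$, these rows lie in $\Omega_{k+2}(z)$ for every $a$. Hence $\Omega_{k+1}(z)=\Omega_{k+2}(z)$, as required.

Since $m_0\le N$, the nonincreasing sequence $m_k$ is therefore constant for $k\ge N$. If $r=0$, part (ii) gives $m_k=0$ for $k\ge k_1$. Thus $m_N=0$, so $R_vG$ is constant whenever $|v|=N$. ∎

### 5.3 Proof of Lemma 2.4

Choose an $m\times m$ minor of $Dg(z)$ and an $r\times r$ minor of $Dg(z)S^{k_1+1}$, each evaluated on fixed vectors and not identically zero. Their product $\Delta$ is a nonzero analytic function. By Lemma 2.1, it is continuous on each $K_M$ for the product topology.

Periodic inputs are dense in that topology. So for some $p$, the analytic function $u\mapsto\Delta(\cdots uuu)$ on $\mathbb R^{np}$ is nonzero. The product of its $p$ cyclic shifts is then nonzero on a dense set of words. Take $u$ in that set and put $z^j=T_jz^*$. Every $z^j$ satisfies $\Delta(z^j)\ne0$.

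By Lemma 2.3(i) there are matrices $B_j$ with $Dg(z^j)S=B_jDg(z^{j+1})$, and $A=B_0\cdots B_{p-1}$. Every product of $k_1$ or of $k_1+1$ consecutive matrices $B_j$ has rank $r$. Consequently
$$\operatorname{Im}(B_j\cdots B_{j+k_1})=\operatorname{Im}(B_j\cdots B_{j+k_1-1}).$$
Multiplying on the left by $B_0\cdots B_{j-1}$ shows that all sufficiently long products $B_0\cdots B_l$ have the same image, of dimension $r$. Hence $\operatorname{rank}A^j=r$ for large $j$, and therefore for all $j\ge m$.

Finally, let $J=DF_u(H(z^*))$. For every polynomial $\chi$,
$$\chi(A)\,Dg(z^*)=D\tilde h(H(z^*))\,\chi(J)\,DH(z^*).$$
Thus $\chi(J)=0$ implies $\chi(A)=0$. The spectral radius of $J$ is less than one by (2.2). ∎

### 5.4 Proof of Proposition 3.2

Subtract a constant so that $g(z^*)=0$. By Lemma 2.3(i) and (2.3), we have $g(zu)=f(g(z))$ near $z^*$, where $f$ is analytic, $f(0)=0$ and $Df(0)=A$.

**Step 1: moving the regularity to $z^*$.** Let $O$ be the given $w$-open set, and let $z^0\in O$. By (2.1), $z^*[z^0]_k\to z^0$ in $\|\cdot\|_w$. So for every large $k$, the words $v$ of length $k$ with $z^*v\in O$ form a nonempty open set. For these words, $R_vG$ is $s$ times $w$-differentiable on a $w$-neighborhood of $z^*$.

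Each row of $D(R_vG)(z^*)$ is an analytic function of $v$ with values in a finite-dimensional space. Its values on a nonempty open set therefore span all its values.

Apply this to the components of $R_u^{j_0}g$, for a large $j_0$. We obtain a map $\Gamma:E\to\mathbb R^m$, whose components are linear combinations of components of the functionals $R_vG$ with $z^*v\in O$, such that $D\Gamma(z^*)=A^{j_0}Dg(z^*)$. Near $z^*$ we have $\Gamma=\gamma\circ g$, with $D\gamma(0)=A^{j_0}$.

**Step 2: projecting onto slow eigenfunctions.** Choose a conjugation-invariant norm on $\mathbb C^m$ in which $\|A\|<1$. On a small ball $\mathbb B$ about $0$, the maps $f$ and $\gamma$ are bounded and holomorphic, and $f(\mathbb B)$ is relatively compact in $\mathbb B$. By Montel's theorem, $C\eta=\eta\circ f$ is a compact operator on $H^\infty(\mathbb B)$. We let it act componentwise on vectors.

Choose $0<\theta'<\theta<\mu$ with $\theta>\lambda_w^{ps}$, such that $C$ has no spectrum in the annulus $\theta'\le|t|\le\theta$. Let $\pi$ be the Riesz projection for the part of the spectrum in $|t|>\theta$. It has finite rank, and $\|C^j(1-\pi)\|=O(\theta'^{\,j})$. Put $\phi=\pi\gamma$. This map is real at real points.

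Cauchy's estimate gives $D(\gamma-\phi)(0)A^j=O(\theta'^{\,j})$. All nonzero eigenvalues of $A$ have modulus greater than $\theta'$, so $D(\gamma-\phi)(0)A^m=0$. Hence
$$D\phi(0)A^j=A^{j_0+j}\quad\text{has rank }r\text{ for all }j\ge m.\tag{5.1}$$

On the range of $\pi$, the operator $C^{-j}$ has norm $O(\theta^{-j})$ and belongs to the finite-dimensional algebra generated by $C$. It therefore equals $b_j(C)$ there, for polynomials $b_j$ of bounded degree with coefficients $O(\theta^{-j})$. Put $\gamma_j=b_j(C)C^j\gamma$. Then
$$\|\gamma_j-\phi\|=\|b_j(C)C^j(1-\pi)\gamma\|=O\big((\theta'/\theta)^j\big).\tag{5.2}$$

**Step 3: the projection is a polynomial in the input.** The map $S$ is an isometry of $E$, and $(z^*+\xi)u=z^*+S^p\xi$. So on a fixed ball $\|\xi\|_\infty<\delta$,
$$(C^j\gamma)\big(g(z^*+\xi)\big)=\Gamma(z^*+S^{jp}\xi)\qquad\text{for all }j\ge0.\tag{5.3}$$

By Taylor's theorem, $\Gamma(z^*+\xi)$ is a $w$-polynomial of degree less than $s$, plus a remainder $O(\|\xi\|_w^s)$. Let $Q_j$ be the Taylor polynomial of order $s-1$ of $\gamma_j\circ g$ at $z^*$. By (5.3) and (2.1), $Q_j$ is a $w$-polynomial, and
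$$\sup_{\|\xi\|_\infty<\delta}\|(\gamma_j\circ g-Q_j)(z^*+\xi)\|=O(\theta^{-j}w_{jp}^s).\tag{5.4}$$

The Taylor polynomial of order $s-1$ of $\eta\circ g$ depends linearly on the $(s-1)$-jet of $\eta$ at $0$. So the $Q_j$ lie in a finite-dimensional space. By (5.2), they converge in that space to the Taylor polynomial $Q$ of $\phi\circ g$. Thus $Q$ lies in their linear span, and it is a $w$-polynomial.

Since $w$ is decreasing, $\liminf_jw_{jp}^{1/j}=\lambda_w^p$. The right side of (5.4) therefore tends to zero along a subsequence. It follows that $\phi\circ g=Q$ near $z^*$. Hence $Q\prec g$, and (5.1) gives the rank statement. ∎

### 5.5 Proof of Proposition 3.3

Let $V_q$ be the space of real-valued $w$-polynomials $Q\prec g$ of degree at most $q$, and put $V=V_{s-1}$. By (2.3), an element of $V$ is determined by its restriction to a fixed $m$-dimensional affine subspace. Hence $L=\dim V$ is finite.

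By Lemma 2.3(i), each $R_v$ preserves $V_q$. It depends polynomially on the letters of $v$. Translation does not change the top-degree part of a polynomial, so
$$(R_v-R_0^{|v|})V_q\subset V_{q-1}.\tag{5.5}$$

**Step 1: the state-affine realization.** This is the observation space construction of [Sont 79]. Take a basis $1,Q_1,\dots,Q_{L-1}$ adapted to the flag $(V_q)$, and put $\mathbf Q=(Q_i)$. Then
$$\mathbf Q(za)=\mathbf p(a)\mathbf Q(z)+\mathbf q(a)$$
with polynomial $\mathbf p$ and $\mathbf q$. By (5.5), $\mathbf p$ is block triangular with constant diagonal blocks.

For $q\ge1$, the $q$-th block represents composition with $S$ on a space of homogeneous $w$-polynomials of degree $q$. Its powers tend to zero by (2.1). So this is a triangular SAS. Its functional is $\mathbf Q$, because $t\mapsto\mathbf Q(T_{-t}z)$ is a bounded solution.

If $s=2$, then $\mathbf p$ is constant and $\mathbf q$ is affine, and a translation of the state makes the system linear. Thus (i) holds for every $P$ with components in $V$.

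**Step 2: the choice of $P$.** Let $W=R_u^LV$. Then $W=R_u^jV$ for all $j\ge L$, and $R_u$ is invertible on $W$. By Lemma 2.3(ii), any tuple of elements of $W$ has derivative of rank at most $r$ everywhere. By hypothesis, the space
$$W'=\{DQ(z^*):Q\in W\}$$
has dimension exactly $r$. Composition with $S^p$ maps $W'$ onto itself.

Choose generalized eigenvectors $\eta_1,\dots,\eta_r$ of $R_u$ in $W\otimes\mathbb C$, forming a set closed under conjugation, whose differentials at $z^*$ are a basis of $W'\otimes\mathbb C$. Their eigenvalues $\mu_i$ are nonzero. They satisfy $|\mu_i|<1$, because $D\eta_i(z^*)S^{jp}\to0$. Since $z^*u=z^*$ and $\mu_i\ne1$, we have $\eta_i(z^*)=0$.

Let $P$ be a real basis of the span of the $\eta_i$. We claim that
$$W\subset\mathbb R[P].\tag{5.6}$$

Let $Q\in W\otimes\mathbb C$ be a generalized eigenvector, with eigenvalue $\nu\ne0$. The rank bound shows that its real and imaginary parts are $\prec P$. So $Q=\sum_\alpha a_\alpha\eta^\alpha$ near $z^*$.

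Since $R_u$ is multiplicative, $\eta^\alpha$ is a generalized eigenvector with eigenvalue $\prod_i\mu_i^{\alpha_i}$. The operator $R_u$ also acts on the $l$-jets at $z^*$, and the monomials $\eta^\alpha$ with $|\alpha|\le l$ have independent $l$-jets. Generalized eigenspaces are independent, so $a_\alpha=0$ unless $\prod_i\mu_i^{\alpha_i}=\nu$. This equation has finitely many solutions $\alpha$, which proves (5.6).

**Step 3: the update is polynomial.** Let $\mathcal R$ be the real algebra generated by the components of $P$ and the coordinates of all the entries $z_t$. We show by induction on $q$ that
$$Q\circ T_i\in\mathcal R\qquad\text{for all }Q\in V_q,\ i\ge0.$$
This is trivial for $q=0$.

For the inductive step, note that $Q(z)=(R_{[z]_l}Q)(T_lz)$. Together with (5.5) and the inductive hypothesis, this gives
$$Q\circ T_i\equiv(R_0^lQ)\circ T_{i+l}\pmod{\mathcal R}\qquad(Q\in V_q,\ i,l\ge0).\tag{5.7}$$

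Fix $Q$ and $i$. The images $R_0^lV_q$ coincide for $l\ge L$, so there is $Q''\in V_q$ with $R_0^{L+i+Lp}Q''=R_0^LQ$. Put $Q'=R_u^LQ''\in W\cap V_q$. By (5.5), $R_0^{L+i}Q'-R_0^LQ\in V_{q-1}$. Using (5.7) twice,
$$Q\circ T_i\equiv(R_0^LQ)\circ T_{i+L}\equiv(R_0^{L+i}Q')\circ T_{i+L}\equiv Q'\pmod{\mathcal R}.$$
Since $Q'\in\mathcal R$ by (5.6), the induction is complete.

Choose $k\ge k_1$ so large that a basis of $V$ consists of polynomials in $X=(P,[\,\cdot\,]_k)$. The components of $R_aP$ lie in $V$ and depend polynomially on $a$. Therefore $X(za)=\Pi(X(z),a)$ with $\Pi$ polynomial.

**Step 4: ranks.** Since $W'S^p=W'$, the map $DP(z^*)S^k$ has rank $r$. The image of $S^k$ is the kernel of $[\,\cdot\,]_k$, so $DX(z^*)$ is onto. By Lemma 2.3(ii),
$$\operatorname{rank}D(X,G)=nk+\operatorname{rank}D(P,G)S^k\le nk+r$$
everywhere. Hence $G\prec X$. ∎

### 5.6 Proof of Proposition 3.4

By (2.3), $G=\hat G\circ X$ near $z^*$, with $\hat G$ analytic on a ball about $X(z^*)$. Since $X$ is $w$-continuous, it maps some $w$-ball $\mathcal B$ about $z^*$ into that ball. The set $\mathcal B$ is open and convex in $E$, so $G=\hat G\circ X$ throughout $\mathcal B$.

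We may assume $M\ge\|z^*\|_\infty$. By (2.1), there is $j$ such that the $w$-open set
$$\mathcal U=\{z:zu^j\in\mathcal B\}$$
contains $K_M$. Put $l=jp$. Let $I$ be the convex open set of words of length $l$ whose letters have norm less than $M+1$. Define $\Psi(y,v)=\hat G(\Pi_v(y))$ wherever this makes sense, where $\Pi_v$ is the iterate of $\Pi$ along $v$. Then
$$G(zv)=\Psi(X(z),v)\quad\text{whenever }zv\in\mathcal B.\tag{5.8}$$
We must continue $\Psi$ from words near $u^j$ to all of $I$, including at critical values of $X$.

**Claim.** *For each $z\in\mathcal U$ there are a ball $Y_z$ about $X(z)$ and an analytic map $\psi_z$ on $Y_z\times I$ that agrees with $\Psi$ near $Y_z\times\{u^j\}$.*

Let $Z\subset E$ be a subspace on which $DX(z^*)$ is bijective, and put $e=z^*-z$. For $\tau\in\mathbb R$ and $\zeta\in Z$, set
$$\tilde X(\tau,\zeta)=X(z+\tau e+\zeta),\qquad\tilde G(\tau,\zeta,v)=G\big((z+\tau e+\zeta)v\big).$$
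The map $\tilde X$ is polynomial. By compactness of $\bar I$, the map $\tilde G$ extends holomorphically to the product of a complex ball $\mathcal D$ about $(0,0)$ and a complex neighborhood of $\bar I$. After shrinking $\mathcal D$, the identity $\tilde G=\Psi(\tilde X,v)$ holds for the holomorphic extensions on $\mathcal D$, for $v$ near $u^j$.

The polynomial $\tau\mapsto\det D_\zeta\tilde X(\tau,0)$ is nonzero at $\tau=1$. It therefore has no zero on a sufficiently small circle $|\tau|=\delta$. Apply the implicit function theorem along this compact circle. For $\|y\|<\epsilon$, it gives a unique small solution $\zeta(\tau,y)$ of
$$\tilde X(\tau,\zeta(\tau,y))=\tilde X(\tau,0)+y,$$
continuous in $(\tau,y)$ and holomorphic in $y$. Define
$$\psi_z(X(z)+y,v)=\frac1{2\pi i}\oint_{|\tau|=\delta}\tilde G(\tau,\zeta(\tau,y),v)\,\frac{d\tau}{\tau}.$$
This is analytic for $\|y\|<\epsilon$ and $v\in I$.

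For $v$ near $u^j$, the function being averaged is $\Psi(\tilde X(\tau,0)+y,v)$. If $\epsilon$ is small, this is holomorphic on the whole disc $|\tau|\le\delta$. By Cauchy's formula the integral equals $\Psi(X(z)+y,v)$. By the identity theorem, $\psi_z$ is real at real points. The claim follows.

The identity theorem in the variable $v$ shows that the maps $\psi_z$ agree on overlaps. They define one analytic map $\psi$ on $\big(\bigcup_zY_z\big)\times I$. The same argument applied to (5.8) gives
$$G(zv)=\psi(X(z),v)\qquad(z\in\mathcal U,\ v\in I).$$
Finally, the set $\{z:T_lz\in\mathcal U,\ [z]_l\in I\}$ contains $K_M$. It is $w$-open because $L_w<\infty$. ∎

### 5.7 Proof of Corollary 3.6

Take $g=H$, and put $x^*=H(z^*)$. Then $A=DF_u(x^*)$ is invertible, so $r=N$. We use the notation of Section 5.5.

Since $\widehat{R_uQ}=\hat Q\circ F_u$, the operator $R_u$ is injective on $V$. Hence $V=W\subset\mathbb R[P]$. It follows that $P(za)=\Lambda(P(z),a)$ for a polynomial map $\Lambda$. Write $\Lambda_u$ for its iterate along $u$.

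The components of $R_u^{-1}P$ are also polynomials in $P$, and the image of $P$ has interior. So $\Lambda_u$ has a polynomial left inverse. This is also a right inverse on the open image of $\Lambda_u$, and hence everywhere. Moreover, $R_u^jP\to0$ in $W^N$, so $\Lambda_u^j\to0$ pointwise.

Near $x^*$, the local diffeomorphism $\hat P$ conjugates $F_u$ to $\Lambda_u$. Both maps are diffeomorphisms of $\mathbb R^N$ with a globally attracting fixed point. Therefore
$$\Phi(x)=\Lambda_u^{-j}\big(\hat P(F_u^j(x))\big)$$
is independent of $j$ for large $j$, and defines an analytic diffeomorphism of $\mathbb R^N$.

The identity $\Phi\circ H=P$ holds near $z^*$, and hence on $E$. Consequently $\Phi(F(x,a))=\Lambda(\Phi(x),a)$ for $x\in H(E)$. That set has interior, so the identity holds for all $x$. ∎

### 5.8 Proof of Theorem 4.2

Finite memory clearly suffices. Conversely, suppose that $G$ is $w$-analytic on a nonempty $w$-open set. By Lemma 2.3(iii), it is enough to derive a contradiction from $r>0$.

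**Step 1: an entire functional.** Carry out Steps 1 and 2 of Section 5.4, omitting the requirement $\theta>\lambda_w^{ps}$, which those steps do not use. Now $\Gamma$ is $w$-analytic at $z^*$.

Let $c_i$ be the supremum, over the unit ball of $E$, of the norm of the $i$-th homogeneous Taylor term of $\phi\circ g$ at $z^*$. Write $\phi=\gamma_j+(\phi-\gamma_j)$. Estimate the first part using (5.3) and (2.1), and the second using (5.2) and Cauchy's inequality. This gives constants $K,\epsilon,\delta>0$ such that
$$c_i\le K\theta^{-j}(w_{jp}/\epsilon)^i+K(\theta'/\theta)^j\delta^{-i}\qquad\text{for all }i,j.$$

Take $j=qi$, with $q\ge1$ fixed. Since $w_t\to0$, we obtain $\limsup_ic_i^{1/i}\le(\theta'/\theta)^q/\delta$. As $q$ is arbitrary, $c_i^{1/i}\to0$. Complexification costs only a factor exponential in $i$. So $\phi\circ g$ extends to an entire map $Q$ on the complexification of $E$.

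By (2.2), for large $j$ the map $\Theta=\phi\circ\tilde h\circ F_u^j$ is analytic near the cube $[-1,1]^N$, which contains $H(E)$. The identity theorem gives $R_u^jQ=\Theta\circ H$ on $E$. By (5.1), this functional is not constant.

**Step 2: a Liouville argument.** We show that if $\Theta$ is analytic near the cube and $\Theta\circ H$ is entire, then $\Theta\circ H$ is constant.

Fix $z\in E$ and $a\in\mathbb R^n$. Put $\alpha=\mathbf AH(z)+\boldsymbol\zeta$ and $\beta=\mathbf ca$. Appending the letter $\tau a$ to $z$ shows that
$$\varphi(\tau)=\Theta\big(\tanh(\alpha+\tau\beta)\big),\qquad\tau\in\mathbb R,\tag{5.9}$$
extends to an entire function.

Extend $\Theta$ to a bounded holomorphic map on a complex neighborhood of the cube. For $\rho$ large and $\epsilon$ small, $\tanh(\alpha+\tau\beta)$ lies in that neighborhood for all $\tau$ in
$$\{|\operatorname{Re}\tau|>\rho\}\ \cup\ \{\operatorname{dist}((\operatorname{Im}\tau)\beta,\ \pi\mathbb Z^N)<\epsilon\}.$$
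This set is open and connected, and it contains $\mathbb R$. So (5.9) holds on it, and $\varphi$ is bounded there. By Dirichlet's simultaneous approximation theorem, the set contains the boundaries of rectangles that exhaust $\mathbb C$. The maximum principle and Liouville's theorem show that $\varphi$ is constant.

Thus $R_a(\Theta\circ H)=(\Theta\circ F_0)\circ H$ for every $a$, where $F_0=F(\cdot,0)$. The map $\Theta\circ F_0$ satisfies the same hypotheses as $\Theta$. By induction,
$$\Theta(H(z))=\Theta\big(F_0^k(H(T_kz))\big)\qquad\text{for all }k.$$
By (2.2), the right side tends to $\Theta(H(0))$. So $\Theta\circ H$ is constant, which contradicts Step 1. ∎

## Bibliography

[Appe 90] J. Appell and P. P. Zabrejko. *Nonlinear Superposition Operators*. Cambridge University Press, 1990.

[Boyd 85] S. Boyd and L. O. Chua. Fading memory and the problem of approximating nonlinear operators with Volterra series. *IEEE Trans. Circuits Syst.* 32 (1985), 1150–1161.

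[Crou 81] P. E. Crouch. Dynamical realizations of finite Volterra series. *SIAM J. Control Optim.* 19 (1981), 177–202.

[Daro 26] B. Daróczy, J.-P. Ortega, M. Petreczky and F. Rossmannek. The shape of memory: topological realization theory for state-affine systems. arXiv:2612.26108.

[Grig 18] L. Grigoryeva and J.-P. Ortega. Universal discrete-time reservoir computers with stochastic inputs and linear readouts using non-homogeneous state-affine systems. *J. Mach. Learn. Res.* 19 (2018).

[Grig 19] L. Grigoryeva and J.-P. Ortega. Differentiable reservoir computing. *J. Mach. Learn. Res.* 20 (2019). arXiv:1902.06094.

[Griz 93] J. W. Grizzle. A linear algebraic framework for the analysis of discrete-time nonlinear systems. *SIAM J. Control Optim.* 31 (1993), 1026–1044.

[Hadj 02] D. Hadjiloucas, M. Nicol and C. Walkden. Regularity of invariant graphs over hyperbolic systems. *Ergodic Theory Dynam. Systems* 22 (2002), 469–482.

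[Hunt 97] B. R. Hunt, E. Ott and J. A. Yorke. Differentiable generalized synchronization of chaos. *Phys. Rev. E* 55 (1997), 4029–4034.

[Kval 21] M. D. Kvalheim and S. Revzen. Existence and uniqueness of global Koopman eigenfunctions for stable fixed points and periodic orbits. *Physica D* 425 (2021). arXiv:1911.11996.

[Sont 79] E. D. Sontag. *Polynomial Response Maps*. Lecture Notes in Control and Information Sciences 13, Springer, 1979. Revised version: arXiv:2609.36423.

[Star 99] J. Stark. Regularity of invariant graphs for forced systems. *Ergodic Theory Dynam. Systems* 19 (1999), 155–199.
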